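# A Short Proof of the Minimax Regret for Adversarial Combinatorial Bandits with Non-linear Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Han and Wang (2021) determined the minimax regret of choosing $K$ out of $N$ arms for $T$ rounds, when the mean reward is a known function $g$ of the sum of the chosen arms' adversarial values. The rate is $\widetilde\Theta(\sqrt{N^dT})$ for polynomials of degree $1\le d<K$, and $\Theta(\sqrt{N^KT})$ for every other non-constant smooth $g$. Their hard instance is obtained non-constructively, by duality in a space of measures. We give an elementary proof of the whole theorem. The adversary gives every arm one of two values and biases one hidden parity. The resulting reward gap is an average of a derivative of $g$, so it can be made non-zero. The argument also gives explicit constants, which the original paper asked for, and it applies unchanged to semi-bandit feedback and to assortment optimization.

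## 1 Introduction

This paper concerns the adversarial *combinatorial bandit* with a link function $g:\mathbb R_+\to[0,1]$. In each of $T$ rounds an adversary secretly fixes $v_t\in[0,1]^N$. A learner picks a set $S_t\subseteq[N]$ of $K$ arms and observes a random reward with mean
$$R(S_t,v_t):=g\Big(\sum_{i\in S_t}v_{ti}\Big).$$
The learner knows $g$ and competes with the best fixed set.

Chen, Han and Wang (2021) proved that the exponent of $N$ in the minimax regret is governed by the degree of $g$. Their upper bounds come from standard algorithms. The difficulty lies in the lower bound, where the existence of a hard distribution is derived from the Banach–Alaoglu theorem, Hahn–Banach separation, a Baire category lemma and an induction on multivariate Taylor coefficients. We know of no other proof of the general theorem, which suggests the following question.

**Question 1.** *Is there an explicit hard instance, with an elementary analysis, that works for every link function?*

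### 1.1 Our results

The answer is yes. Theorem 1 in Section 2 is the full theorem of Chen, Han and Wang. Its lower bound can be summarized as follows.

**Corollary 1 (Informal).** *Let $m=d$ if $g$ is a polynomial of degree $1\le d<K$, and let $m=K$ for any other non-constant $g$. An i.i.d. adversary whose arms take only two values forces regret $\Omega_{g,K}(\min\{T,\sqrt{N^mT}\})$. This holds even if the learner sees the value of every arm it picks.*

The implied constant is given by a finite difference of $g$.

### 1.2 Dynamic assortment optimization

In the multinomial logit (MNL) model, a customer who is offered $S_t$ buys product $i\in S_t$ with probability $v_{ti}/(1+\sum_{j\in S_t}v_{tj})$, and otherwise buys nothing. The seller observes the choice. With unit profits, the expected revenue is $R(S_t,v_t)$ for $g(x)=x/(1+x)$. The original paper needs a separate calculation for this richer feedback. Here it is a special case.

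**Corollary 2.** *Let $N>K$. In the MNL model with unit profits, every policy has regret at least*
$$\frac{1}{2^{K+4}(K+1)}\min\Big\{T,\sqrt{\tbinom NK T}\Big\}$$
*against some i.i.d. sequence of vectors $v_t\in\{0,1\}^N$.*

### 1.3 Proof techniques

Like Chen, Han and Wang, we hide a set $B$ of $m$ arms so that an action gains neither reward nor information unless it contains all of $B$. They hold every arm outside $B$ at a constant $x_0$. Each proper subset of the random arms in $B$ must then imitate constants when seen through $g$. This is a system of moment conditions depending on $g$, and their duality argument is there to solve it.

The system disappears if the arms outside $B$ are random too. The proof then has three steps.

- Put $v_i=a+h\sigma_i$, where the $\sigma_i$ are random signs that are uniform except for a bias in $\prod_{i\in B}\sigma_i$. A set that misses an element of $B$ sees exactly uniform signs, whatever $g$ is.
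- A set containing $B$ gains an amount proportional to the correlation of its reward with this parity. By the fundamental theorem of calculus, the correlation is $h^m$ times an average of $g^{(m)}$ near $Ka$. So we place $Ka$ where $g^{(m)}\neq0$.
- One application of Pinsker's inequality, with $B$ drawn at random, shows that the learner often misses $B$. It covers both cases of the theorem and all $N>K$.

The freedom to choose $a$ and $h$ is necessary. For example, $g(x)=\sin^2(\pi x)$ gives zero reward on all $\{0,1\}$-valued arms.

### 1.4 Other related works

Hiding a parity among the arms is not new. Simchowitz, Jamieson and Recht (2016) planted a dependent but $(K-1)$-wise independent set of Bernoulli arms to prove lower bounds for the reward $\max_{i\in S}v_i$, including under semi-bandit feedback. Cesa-Bianchi and Papini (2026) study the winner's reward $\sum_{i\in S}v_i^2/\sum_{i\in S}v_i$. For that reward they run the averaging argument of Chen, Han and Wang with a parity perturbation of Bernoulli arms in place of the non-constructive instance.

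These two works are the closest to ours. Each of those bounds concerns one particular reward and a hidden set of size $K$. We add the observation that a shifted and scaled parity of the right order suffices for every link function and every degree.

The comparison with a null environment goes back to Auer et al. (2002). We claim no novelty for the upper bounds. They follow the two reductions of Chen, Han and Wang: one to the INF algorithm (Audibert and Bubeck, 2009), and one to exponential weights for linear bandits (Dani et al., 2008; Cesa-Bianchi and Lugosi, 2012; Bubeck et al., 2012).

### 1.5 Notations

Let $\mathcal S$ be the family of $K$-subsets of $[N]$, and let $M=\binom NK$. For $\sigma\in\{\pm1\}^N$, write $\sigma_S=(\sigma_i)_{i\in S}$ and $\chi_B(\sigma)=\prod_{i\in B}\sigma_i$. For a distribution $q$ and a function $f$ on $\mathcal S$, write $q[f]=\sum_Sq(S)f(S)$. Logarithms are natural. From information theory we use only the chain rule for the Kullback–Leibler divergence and Pinsker's inequality $\mathrm{TV}\le\sqrt{D_{\mathrm{KL}}/2}$.

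## 2 Problem formulation and results

In round $t$, the adversary $\mathcal A$ draws $v_t\in[0,1]^N$ using the whole past. Simultaneously, the policy $\pi$ draws $S_t\in\mathcal S$ using its past actions and observations. It then observes $r_t\sim\mathrm{Bernoulli}(R(S_t,v_t))$. The minimax regret is
$$\mathfrak R(g,N,K,T):=\inf_\pi\sup_{\mathcal A}\max_{S^\star\in\mathcal S}\mathbb E\sum_{t=1}^T\big(R(S^\star,v_t)-R(S_t,v_t)\big).$$
Under *semi-bandit feedback*, the policy also observes $(v_{ti})_{i\in S_t}$. Only the values of $g$ on $[0,K]$ enter the game, so "polynomial" always refers to the restriction of $g$ to $[0,K]$.

**Theorem 1** (Chen, Han and Wang, 2021). *Let $g:\mathbb R_+\to[0,1]$ be $K$ times continuously differentiable on $(0,K)$. There is a constant $c>0$, depending only on $g$ and $K$, such that the following hold for all $N>K$ and $T\ge1$.*

*(i) If $g$ is a polynomial of degree $d$ with $1\le d<K$, then*
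$$c\le\frac{\mathfrak R(g,N,K,T)}{\min\{T,\sqrt{N^dT}\}}\le3\sqrt{K\log N}.$$

*(ii) If $g$ is not a polynomial of degree less than $K$, then*
$$c\le\frac{\mathfrak R(g,N,K,T)}{\min\{T,\sqrt{N^KT}\}}\le3.$$

**Remark 1.** The original statement reads $N\ge K$. When $N=K$ there is only one action and the regret is zero. The upper bounds are then trivial, and this value must be excluded from any positive lower bound.

### 2.1 Upper bounds

The regret never exceeds $T$, so the next two propositions give the upper bounds in Theorem 1.

**Proposition 1.** *For every $g$, we have $\mathfrak R(g,N,K,T)\le2\sqrt{2MT}\le3\sqrt{N^KT}$.*

*Proof.* For the $M$-armed bandit with rewards in $[0,1]$ and an adaptive adversary, INF has expected regret at most $2\sqrt{2MT}$ against each fixed arm (Audibert, Bubeck and Lugosi, 2014, Section 3). Apply this with one arm for each $S\in\mathcal S$, whose reward in round $t$ is a $\mathrm{Bernoulli}(R(S,v_t))$ draw. ∎

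**Proposition 2.** *If $g$ is a polynomial of degree $d\ge1$ and $N>K$, then $\mathfrak R(g,N,K,T)\le3\sqrt{KN^dT\log N}$.*

*Proof.* Let $V$ be the span of the functions $S\mapsto\mathbf 1\{i_1,\dots,i_d\in S\}$ on $\mathcal S$, for $(i_1,\dots,i_d)\in[N]^d$. Its dimension $D$ is at most $N^d$. Since indices may repeat, $V$ contains $S\mapsto(\sum_{i\in S}v_i)^k$ for every $v$ and $1\le k\le d$. Taking $v=(1,\dots,1)$ shows that it contains the constants. Hence $f_t:=R(\cdot,v_t)\in V$, and the game is a $D$-dimensional linear bandit with $M\le N^K$ actions.

What remains is the standard linear bandit bound $3\sqrt{DT\log M}$. The original paper quotes a bound of this order. We include the derivation so that noisy rewards and adaptive adversaries are visibly covered.

Let $u$ be uniform on $\mathcal S$, and let the coordinates of $\phi:\mathcal S\to\mathbb R^D$ be an orthonormal basis of $V$ in $L^2(u)$. The function $\|\phi(S)\|^2$ does not depend on the choice of basis, so it is invariant under permutations of the arms. It is therefore constant and equal to its mean $D$.

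Put $\eta=\sqrt{\log M/(DT)}$. We may assume $\eta D\le1$, since otherwise $T\le\sqrt{DT\log M}$. Draw $S_t$ from $p_t=(1-\eta D)q_t+\eta Du$, where
$$q_t(S)\propto\exp\Big(\eta\sum_{s<t}\hat f_s(S)\Big),\qquad\hat f_t(S)=r_t\,\phi(S)^\top\Sigma_t^{-1}\phi(S_t),\qquad\Sigma_t=p_t[\phi\phi^\top].$$
Since $\Sigma_t\succeq\eta DI$, we have $|\eta\hat f_t|\le1$. Conditionally on the past and on $v_t$, we have $\mathbb E\hat f_t=f_t$ because $f_t$ is linear in $\phi$, and
$$\mathbb E\,p_t[\hat f_t^2]\le\mathbb E\,\phi(S_t)^\top\Sigma_t^{-1}\phi(S_t)=D.$$
Telescoping the normalizing constants of $q_t$ and using $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\eta\sum_t\hat f_t(S^\star)-\log M\le\sum_t\log q_t[e^{\eta\hat f_t}]\le\sum_t\big(\eta\,q_t[\hat f_t]+\eta^2q_t[\hat f_t^2]\big).$$
Take expectations and multiply by $(1-\eta D)/\eta$. As $(1-\eta D)q_t\le p_t$ and $0\le f_t\le1$, the regret is at most $\eta^{-1}\log M+2\eta DT=3\sqrt{DT\log M}$. ∎

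### 2.2 Lower bounds

Call $(a,h)$ *admissible* if $h>0$ and $[a-h,a+h]\subseteq[0,1]$. For $1\le m\le K$ and independent uniform signs $\sigma_1,\dots,\sigma_K$, define
$$\gamma_m(a,h):=\mathbb E\big[\sigma_1\cdots\sigma_m\;g\big(Ka+h(\sigma_1+\dots+\sigma_K)\big)\big].\tag{1}$$
The first lemma bounds the regret in terms of this number. It requires no regularity of $g$.

**Lemma 1.** *Let $1\le m\le K<N$, let $(a,h)$ be admissible, and put $\gamma=\gamma_m(a,h)$ and $\rho=\binom Km/\binom Nm$. Every policy, even with semi-bandit feedback, has regret at least*
$$\frac{(1-\rho)^2}{4}\,|\gamma|\,\min\big\{T,\sqrt{T/\rho}\big\}$$
*against some i.i.d. sequence of vectors $v_t\in\{a-h,a+h\}^N$.*

The second lemma, proved in Section 3, says that $\gamma$ can be made non-zero.

**Lemma 2.** *Let $1\le m\le K$. Suppose that $g$ is $m$ times continuously differentiable on $(0,K)$ and is not a polynomial of degree less than $m$. Then $\gamma_m(a,h)\ne0$ for some admissible $(a,h)$.*

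*Proof of Lemma 1.* Let
$$\delta=\frac{1-\rho}{2}\min\big\{1,(\rho T)^{-1/2}\big\}\le\frac12,$$
and choose $\theta\in\{\pm\delta\}$ with $\theta\gamma=\delta|\gamma|$. For an $m$-set $B\subseteq[N]$, the adversary $\mathcal A_B$ draws $\sigma_t\in\{\pm1\}^N$ afresh in each round, with probability mass function $2^{-N}(1+\theta\chi_B)$. It then sets $v_{ti}=a+h\sigma_{ti}$.

Summing $\chi_B$ over any coordinate in $B$ gives zero. So for $S\in\mathcal S$, the signs $\sigma_{t,S}$ have mass function
$$\begin{cases}2^{-K}(1+\theta\chi_B)&\text{if }B\subseteq S,\\ 2^{-K}&\text{otherwise.}\end{cases}\tag{2}$$
By (1) and (2), all sets not containing $B$ have the same mean reward, and the sets containing $B$ earn exactly $\delta|\gamma|$ more.

Now draw $B$ uniformly among the $m$-sets and run the policy against $\mathcal A_B$. Let $\mathbb P$ be the joint law of $B$ and the transcript $(S_t,\sigma_{t,S_t},r_t)_{t\le T}$. Given $B$, the vector $v_t$ is independent of $S_t$. The regret against a set $S^\star\supseteq B$, averaged over $B$, therefore equals
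$$\delta|\gamma|\sum_{t=1}^T\mathbb P(B\not\subseteq S_t).\tag{3}$$

Let $\mathbb P_0$ be the same joint law with $\theta$ replaced by $0$. Under $\mathbb P_0$ the transcript is independent of $B$, so $\mathbb P_0(B\subseteq S_t)=\rho$ for every $t$.

Reveal $B$ and then the transcript in order. The conditional laws under $\mathbb P_0$ and $\mathbb P$ differ only for $\sigma_{t,S_t}$, and by (2) only when $B\subseteq S_t$. In that case their divergence is
$$-\tfrac12\log(1+\theta)-\tfrac12\log(1-\theta)=-\tfrac12\log(1-\delta^2)\le\delta^2.$$
The chain rule gives $D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P)\le\rho T\delta^2$. By Pinsker's inequality,
$$\mathbb P(B\not\subseteq S_t)\ge1-\rho-\delta\sqrt{\rho T}\ge\frac{1-\rho}{2}.$$
Thus (3) is at least $\delta|\gamma|T(1-\rho)/2$, which is the stated bound. For some $B$ the regret is at least this average. ∎

*Proof of the lower bounds in Theorem 1.* Take $m=d$ in case (i) and $m=K$ in case (ii), and take $(a,h)$ from Lemma 2. Since
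$$\rho=\prod_{j=0}^{m-1}\frac{K-j}{N-j}\le\Big(\frac KN\Big)^m\le\frac K{K+1},$$
Lemma 1 gives $\mathfrak R(g,N,K,T)\ge c\min\{T,\sqrt{N^mT}\}$ with
$$c=\frac{|\gamma_m(a,h)|}{4(K+1)^2K^{m/2}}>0.\tag{4}$$
∎

*Proof of Corollary 2.* A learner who sees $(v_{ti})_{i\in S_t}$ can simulate the customer's choice, so Lemma 1 applies. Take $m=K$ and $a=h=\frac12$. Then $\rho=1/M\le\frac12$. For $g(x)=1-1/(1+x)$,
$$2^K|\gamma|=\Big|\sum_{j=0}^K\binom Kj\frac{(-1)^j}{j+1}\Big|=\int_0^1(1-x)^K\,dx=\frac1{K+1}.$$
Substituting into Lemma 1 gives the claim. ∎

## 3 Proof of Lemma 2

Let $\sigma$ be a uniform sign and let $U$ be uniform on $[-1,1]$. For continuously differentiable $f$,
$$\mathbb E[\sigma f(\sigma)]=\frac{f(1)-f(-1)}2=\mathbb E f'(U).$$
Suppose that $g$ is $m$ times continuously differentiable on $J=[K(a-h),K(a+h)]$. Apply this identity to $\sigma_1,\dots,\sigma_m$ in (1), one at a time. With independent copies $U_i$ of $U$, we obtain the classical integral form of a finite difference:
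$$\gamma_m(a,h)=h^m\,\mathbb E\,g^{(m)}\big(Ka+h(U_1+\dots+U_m+\sigma_{m+1}+\dots+\sigma_K)\big).\tag{5}$$
The argument of $g^{(m)}$ always lies in $J$.

If $g^{(m)}(x)\ne0$ for some $x\in(0,K)$, take $a=x/K$. Choose $h$ so small that $J\subset(0,K)$ and $g^{(m)}$ has one strict sign on $J$. Then (5) is non-zero.

The remaining case arises only when $g$ jumps at an endpoint. If $g^{(m)}$ vanishes on $(0,K)$, then $g$ agrees there with a polynomial $Q$ of degree less than $m$. By hypothesis, $g(z)\ne Q(z)$ for some $z\in\{0,K\}$. Let $[a-h,a+h]$ be $[0,\frac12]$ if $z=0$, and $[\frac12,1]$ if $z=K$. By (5), $Q$ contributes zero to (1). The remainder $g-Q$ is non-zero for exactly one sign pattern. Hence $|\gamma_m(a,h)|=2^{-K}|g(z)-Q(z)|>0$. ∎

The proof of Theorem 1 is now complete. The following remark is not needed for it.

**Remark 2 (The constants).** If $g$ has degree $d$ and leading coefficient $\beta$, then (5) gives $\gamma_d(\frac12,\frac12)=2^{-d}d!\,\beta$. So in case (i) one may take
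$$c=\frac{d!\,|\beta|}{2^{d+2}(K+1)^2K^{d/2}}.$$
In case (ii), let $x,x+s,\dots,x+Ks$ be any progression in $[0,K]$ with $s>0$. The pair $h=s/2$, $a=x/K+h$ is admissible, and
$$\gamma_K(a,h)=2^{-K}\sum_{j=0}^K(-1)^{K-j}\binom Kj g(x+js).$$
Let $\omega_K(g)$ be the supremum of the absolute value of this sum over all such progressions, that is, the $K$-th modulus of smoothness of $g$ on $[0,K]$. By (4), one may take
$$c=\frac{\omega_K(g)}{2^{K+2}(K+1)^2K^{K/2}}.$$
These formulas supply an explicit dependence on $(g,d,K)$, which Chen, Han and Wang (2021, Remark 1) left open. We do not claim that this dependence is optimal.

## 4 Conclusion and future directions

The lower bound for a general link function follows from the marginals (2) of a biased parity, the identity (5) and Pinsker's inequality. The hard instances are i.i.d. and remain hard under semi-bandit feedback. Dependence among the arms is therefore enough to produce the rates in Theorem 1, without an adaptive adversary or aggregated feedback.

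Two quantitative questions are not settled here. One is the factor $\sqrt{\log N}$ between the bounds for polynomials. The other is the sharp dependence on $K$: for the MNL model, Corollary 2 and Proposition 1 differ by a factor of order $K2^K$.
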